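\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}{Theorem}

\def\<{\langle}
\def\>{\rangle}
\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\reals{\mathbb{R}}
\def\normal{{\sf N}}
\def\sT{{\sf T}}
\def\id{{\rm I}}
\def\eps{\varepsilon}
\def\Loss{{\sf Loss}}
\def\Risk{{\sf Risk}}
\def\Sym{{\sf Sym}}
\def\He{{\sf He}}
\def\tr{\mathop{\rm tr}\nolimits}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bG{\mathbf{G}}
\def\bM{\mathbf{M}}
\def\bR{\mathbf{R}}
\def\bT{\mathbf{T}}
\def\bS{\mathbf{\Sigma}}
\def\ba{\mathbf{a}}
\def\be{\mathbf{e}}
\def\bg{\mathbf{g}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\hbv{\widehat{\mathbf{v}}}

\title{Side information for tensor PCA: bits versus qubits}
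\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the spiked tensor model of order $k$ and dimension $n$, the spike can be estimated at bounded signal-to-noise ratio $\beta$, but known polynomial-time algorithms need $\beta\gtrsim n^{(k-2)/4}$. Montanari and Richard showed that a noisy observation of the spike removes this barrier. We ask how much of that observation has to be kept, and find that the answer depends on whether the memory is classical or quantum.

Let $q_*=\beta^{-2/(k-2)}$. Order $nq_*$ bits suffice for estimation in polynomial time. We prove that a small constant times this number does not suffice for polynomial estimators of degree up to order $nq_*^2$, however the bits are computed. In contrast, we give a polynomial-time quantum algorithm that uses only $nq_*^2\,{\rm polylog}(\beta)$ qubits, and a low-degree lower bound that matches it up to the logarithms. Near $\beta=n^{(k-2)/4}$, this is ${\rm polylog}(n)$ qubits against $\sqrt n$ bits.

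Finally, suppose that the noise in the side information is quantum shot noise. Processing the signal before measuring it then lowers the required amplitude from the message passing threshold $\gamma_*$ to $\gamma_*^2$, up to a logarithm. For $k=3$, the resulting speedup is superpolynomial under the usual hardness conjecture for tensor PCA alone.
\end{abstract}

\section{Introduction}

Tensor PCA is a basic example of an estimation problem in which the data determine the signal long before any known efficient method can find it. Fix $k\ge3$. We observe
\begin{align}\tag*{Spiked Tensor Model}
\bX=\beta\,\bv^{\otimes k}+\frac1{\sqrt n}\,\bG\,,
\end{align}
where $\bG\in\bigotimes^k\reals^n$ has i.i.d.\ standard normal entries and, unless stated otherwise, $\bv\sim\normal(0,\id_n/n)$. The model is due to Montanari and Richard \cite{MR14}.\footnote{Their main model has symmetric noise. It is equivalent to the one above after multiplying $\beta$ by $\sqrt k$: symmetrize in one direction, and add independent noise orthogonal to the symmetric tensors in the other.} Maximum likelihood is accurate once $\beta$ is a large constant. Unfolding succeeds for $\beta\gtrsim n^{(k-2)/4}$ \cite{MR14,HSS15}, and it is conjectured that no polynomial-time algorithm improves this exponent.

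Montanari and Richard also proposed a way around the barrier. Suppose that we observe in addition
\begin{align}\tag*{Side Information}
\by=\gamma\,\bv+\bz\,,\qquad \bz\sim\normal(0,\id_n/n)\,,
\end{align}
with $\bv,\bz,\bG$ independent. They computed the amplitude $\gamma_*(\beta)$ above which approximate message passing (AMP), started at $\by$, finds $\bv$. For large $\beta$ it satisfies $\gamma_*^2\sim q_*$, where
\begin{align}
q_*\equiv\beta^{-2/(k-2)}\,.
\end{align}

This result concerns one algorithm and one form of side information. The underlying question is more general: \emph{how much must we be told about $\bv$ for tensor PCA to become tractable?} We formalize it as follows. An encoder sees $\by$ at amplitude $\gamma=1$, far above threshold, but does not see $\bX$. It stores a message of $L$ bits or $L$ qubits. The statistician receives the message and $\bX$, and has to estimate $\bv$ efficiently.

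We work throughout the conjecturally hard range
\begin{align}\label{eq:range}
\beta_0\le\beta\le n^{(k-2)/4}\,,
\end{align}
where $\beta_0$ is a large constant depending on $k$. Thus $n^{-1/2}\le q_*\ll1$. Our results are the following.

\begin{description}
\item[Bits.] Order $nq_*$ bits suffice (Proposition \ref{pr:bits}). No encoding does better by more than a constant factor, for estimators that depend arbitrarily on the message and have degree at most $c\,nq_*^2$ in $\bX$ (Theorem \ref{th:lower}).

\item[Qubits.] Order $nq_*^2\,{\rm polylog}(\beta)$ qubits suffice for a polynomial-time quantum algorithm (Theorem \ref{th:quantum}). The message is much too short to describe $\bv$. The algorithm uses $\bX$ to protect the message while measuring it many times.

\item[Optimality of the quantum algorithm.] Low-degree quantum estimators need order $nq_*^2$ qubits. If the qubits are measured, in any way, before $\bX$ is seen, then order $nq_*$ of them are needed (Theorem \ref{th:lower}).

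\item[Shot noise.] The vector $\by$ is exactly the outcome of a standard measurement on a pulse of light with amplitude profile proportional to $\gamma\bv$. Given the unmeasured pulse, a quantum computer succeeds at amplitude $\gamma_*^2$, up to a logarithmic factor (Corollary \ref{co:light}). For $k=3$ and $\beta=n^b$ with $1/6<b<1/4$, we show that the measured problem at that amplitude is as hard as tensor PCA without side information, for all algorithms (Theorem \ref{th:reduction}).
\end{description}

The thresholds are collected below, up to constants depending on $k$.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Resource & Sufficient (polynomial time) & Necessary (low degree)\\
\hline
Bits & $nq_*$ & $nq_*$\\
Qubits, measured first & $nq_*$ & $nq_*$\\
Qubits & $nq_*^2(\log\beta)^{k/(k-2)}$ & $nq_*^2$\\
Amplitude $\gamma$ of $\by$ & $q_*^{1/2}$ & $q_*^{1/2}$\\
Amplitude $\gamma$ of the pulse & $q_*(\log\beta)^{1/(k-2)}$ & --\\
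\hline
\end{tabular}
\end{center}

For example, if $k=3$ and $\beta=n^{1/5}$, then about $n^{1/5}$ qubits do the work of $n^{3/5}$ bits. If $q_*=(\log n)^2/\sqrt n$, then ${\rm polylog}(n)$ qubits do the work of more than $\sqrt n$ bits. If $\beta$ is a large constant, there are message lengths at which the quantum algorithm runs in polynomial time while classical estimators need degree linear in $n$. The low-degree heuristic equates this with exponential time.

Previous quantum algorithms for tensor PCA give polynomial speedups of superpolynomial running times \cite{Has20,SOKB24}. Ours runs in polynomial time, but it needs a quantum input and does not speed up the problem without side information. Our hardness statements are either low-degree bounds or reductions. They are not unconditional bounds on running time.

The proofs of the three theorems are in the Appendices.

\subsection{Notations}

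The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line. We assume that $n$ is large, and `with high probability' means with probability tending to one uniformly over the range (\ref{eq:range}). We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.

The vector $\bX\{\bu\}\in\reals^n$ is the contraction of $\bX$ with $\bu$ in its last $k-1$ indices. The norm $\|\bG\|_{op}$ is the maximum of $\<\bG,\bu_1\otimes\dots\otimes\bu_k\>$ over unit vectors. By the usual net argument, $\|\bG\|_{op}\le C_0\sqrt n$ with probability at least $1-e^{-n}$, for some $C_0=C_0(k)$. For a unit vector $\hbv$ we set
\[
\Loss(\hbv,\bv)=2-2|\<\hbv,\bv\>|/\|\bv\|\,.
\]

A message of $L$ qubits is a density matrix $\rho$, that is, a positive semidefinite matrix of size $2^L$ and trace one. Measuring a Hermitian matrix $O$ gives an outcome with $j$-th moment $\tr(\rho O^j)$. A unit vector $\bu\in\reals^n$ defines a state $|\bu\>$ of an $n$-level system, which we call a particle. The state $|\bu\>^{\otimes\ell}$ lies in the symmetric subspace $\Sym^\ell\subset(\mathbb C^n)^{\otimes\ell}$, whose dimension is $\binom{n+\ell-1}{\ell}$.

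\section{Classical side information}

All our algorithms end with the same step, a variant of the power iteration analysis in \cite{MR14}.

\begin{lemma}\label{le:round}
Let $\|\bv\|=1$ and $\|\bG\|_{op}\le C_0\sqrt n$. Suppose that we have a list of unit vectors, one of which satisfies $|\<\be,\bv\>|\ge c_1$, where $c_1=c_1(k)>0$. If $\beta_0$ is large enough, we can compute $\hbv$ with $\Loss(\hbv,\bv)\le C/\beta^2$, in polynomial time per element of the list.
\end{lemma}
\begin{proof}
Every unit vector $\be$ satisfies $\|\bX\{\be\}-\beta\<\be,\bv\>^{k-1}\bv\|\le C_0$. The map $\be\mapsto\bX\{\be\}/\|\bX\{\be\}\|$ therefore turns constant correlation into loss at most $C/\beta^2$. Apply it to the whole list, and keep the result $\be'$ with the largest value of $|\<\bX,\be'^{\otimes k}\>|$. Then $\beta|\<\be',\bv\>|^k\ge\beta-C\ge\beta/2$. Apply the map once more.
\end{proof}

Under the Gaussian prior, $\|\bv\|\to1$. When analyzing algorithms we absorb $\|\bv\|^k$ into $\beta$ and treat $\bv$ as a unit vector.

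\begin{proposition}\label{pr:bits}
There is a classical polynomial-time estimator with $\Loss(\hbv,\bv)\le C/\beta^2$, with high probability, given $\bX$ and either $(i)$ the vector $\by$, when $C\sqrt{q_*}\le\gamma\le1$, or $(ii)$ the signs of the first $L=\lceil Cnq_*\rceil$ entries of $\by$, when $\gamma=1$.
\end{proposition}
\begin{proof}
Let $\bu$ be the normalization of $\by$, or of the vector of signs padded with zeros. With high probability, $\<\bu,\bv\>\ge\gamma/2$ in the first case and $\<\bu,\bv\>\ge\frac12\sqrt{L/n}$ in the second. Contracting $\bX$ with $\bu^{\otimes(k-2)}$ gives $\beta\<\bu,\bv\>^{k-2}\bv\bv^\sT$ plus a Gaussian matrix of norm at most $3$. The spike is larger than any prescribed constant if $C$ is large. The top singular vector then has correlation at least $1/2$ with $\bv$, and Lemma \ref{le:round} applies.
\end{proof}

\section{Quantum side information}

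For a sufficiently large constant $K=K(k)$, set
\begin{align}\label{eq:ell}
\ell=\big\lceil K\,nq_*^2\,(\log\beta)^{2/(k-2)}\big\rceil\,.
\end{align}
We choose $\beta_0$ after $K$, so that $\ell\le n$. Note that $\ell\to\infty$ uniformly over (\ref{eq:range}).

\begin{theorem}\label{th:quantum}
Let $\bv,\bu\in\reals^n$ be any fixed unit vectors with $|\<\bu,\bv\>|\ge1/2$. There is a quantum algorithm that receives $\bX$ and the state $|\bu\>^{\otimes2\ell}$, runs in time $n^{C}$, and outputs a classical vector $\hbv$ such that
\[
\Loss(\hbv,\bv)\le C/\beta^2
\]
with probability at least $1-C/\ell$. It needs to know $\beta$ only within a factor of two.
\end{theorem}

The exponent in the running time does not depend on $\beta$ or $\ell$.

\begin{corollary}\label{co:qubits}
For $\gamma=1$, a message of $C\,nq_*^2(\log\beta)^{k/(k-2)}$ qubits suffices to achieve loss $C/\beta^2$ with high probability. Encoding and estimation both take polynomial time.
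\end{corollary}
\begin{proof}
Take $\bu=\by/\|\by\|$, so that $\<\bu,\bv\>\to1/\sqrt2$. We have $\log\dim\Sym^{2\ell}\le C\ell\log(en/\ell)\le C\ell\log\beta$.

To store a state of $\Sym^{2\ell}$ in that many qubits, use the basis of occupation numbers $m=(m_1,\dots,m_n)$, with $|m|=\sum_im_i=2\ell$, numbered lexicographically. The particles are recovered one at a time by the isometry $|m\>\mapsto\sum_i\sqrt{m_i/|m|}\,|i\>|m-\be_i\>$. This is a state preparation on $O(\log n)$ qubits controlled on $m$, followed by a subtraction, so it has a circuit of polynomial size. The encoder runs these circuits backwards.
\end{proof}

Here is the reason for the square in $q_*^2$, in the case $k=3$. To use the tensor we need an estimate of $\bv\otimes\bv$. A classical estimate of $\bv$ with squared correlation $q$ gives one of $\bv\otimes\bv$ with squared correlation $q^2$. With $\ell$ particles, the averages over the particles of the operators $|i\>\<j|$ have means $u_iu_j$ and total variance of order $n/\ell$. They estimate $\bv\otimes\bv$ with squared correlation of order $\ell/n$, so they behave as if $q=\sqrt{\ell/n}$.

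These operators do not commute, and cannot all be measured. They can, however, all appear in a Hamiltonian.

\subsection{The Hamiltonian}

Let $\bG'$ be a fresh standard Gaussian tensor. Then $\bY^\pm=(\sqrt n\,\bX\pm\bG')/\sqrt2$ are two independent copies of $\lambda\bv^{\otimes k}+\bG$, with $\lambda^2=n\beta^2/2$. Put $p=\lfloor k/2\rfloor$ and $r=n^{k-2p}\in\{1,n\}$. Unfold each copy into $r$ matrices of size $n^p\times n^p$:
\[
\bY_i^\pm=\lambda\,w_i\,(\bv\bv^\sT)^{\otimes p}+\bG_i^\pm\,,\qquad i\in[r],\qquad \bw=\bv^{\otimes(k-2p)}\,.
\]
For such a matrix $\bT$, let $A[\bT]$ be the operator on $\ell$ particles obtained by letting $(\bT+\bT^\sT)/2$ act on an ordered $p$-tuple of distinct particles, and averaging over the tuple. It preserves $\Sym^\ell$. On $\Sym^\ell\otimes\Sym^\ell$, define
\begin{align}\label{eq:H}
H=\frac1{\lambda^2}\sum_{i=1}^rA[\bY_i^+]\otimes A[\bY_i^-]\,.
\end{align}
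Without noise, $H$ would equal $P\otimes P$, where $P=A[(\bv\bv^\sT)^{\otimes p}]$. Let $\psi=|\bu\>^{\otimes2\ell}$, $\eta=16^{-p}/4$, and $E_0=\<\bu,\bv\>^{4p}\ge4\eta$.

\begin{lemma}\label{le:H}
If $K$ is large enough, then $\|H-P\otimes P\|\le\eta$ with probability at least $1-C/n$. Further, $\E\|(H-E_0)\psi\|^2\le C/\ell$.
\end{lemma}

Thus the message has energy close to $E_0$, and in \emph{every} state of about that energy a constant fraction of the particles are in the state $|\bv\>$. We therefore do not need to preserve the message, only its energy.

\subsection{Measuring at constant energy}

Let $O_1,\dots,O_M$ be Hermitian operators of norm at most one, and let $\eps\in(0,1)$. Set
\[
\alpha=\frac{\eps}{2\sqrt M}\,,\qquad N=\Big\lceil\frac{4M^3}{\eps^4}\Big\rceil\,,\qquad T=\frac{2N}\eps\,.
\]
For $t=1,\dots,N$, do the following on the same system, where $\sigma_x,\sigma_y$ are the Pauli matrices.
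\begin{enumerate}
\item Draw $a_t\in[M]$ uniformly, and adjoin a qubit in the state $|0\>$.
\item Apply the unitary $\exp\{-{\rm i}\,(T\,H\otimes\id+\alpha\,O_{a_t}\otimes\sigma_y)\}$.
\item Measure $\sigma_x$ on the extra qubit, obtaining $\xi_t\in\{-1,1\}$, and discard that qubit.
\end{enumerate}
Output the numbers $\hat o_a=\frac{M}{2\alpha N}\sum_t\xi_t\,\mathbf 1\{a_t=a\}$.

\begin{lemma}\label{le:read}
Run this procedure with any Hermitian $H$ and any initial unit vector $\psi$. There is a density matrix $\omega$, depending on the choices and outcomes, such that for every $E_0\in\reals$
\[
\E\sum_{a=1}^M\big(\hat o_a-\tr(\omega O_a)\big)^2\le\eps^2\,,\qquad
\E\big(\tr(\omega H)-E_0\big)^2\le\big(\|(H-E_0)\psi\|+\eps\big)^2\,.
\]
\end{lemma}

No spectral gap is assumed, and $\omega$ may be far from $\psi$. The algorithm of Theorem \ref{th:quantum} uses this procedure to estimate the one-particle density matrix of $\omega$. It then passes the eigenvectors of the estimate to Lemma \ref{le:round}.

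\subsection{Related work}

The Hamiltonian (\ref{eq:H}) is a variant of the bosonic Hamiltonian of Hastings \cite{Has20}, which is closely related to the Kikuchi matrices of \cite{WEM19}. Hastings proved norm bounds of the type in Lemma \ref{le:H}, for $\ell$ up to a small power of $n$. He also observed that states of high energy have a one-particle density matrix correlated with $\bv$. His algorithm and that of \cite{SOKB24} prepare such states from $\bX$, at a cost exponential in $\ell$. The additional point here is that one such state can be reused until all of $\bv$ has been read.

The idea of letting a strong Hamiltonian protect a weakly measured state is due to Aharonov and Vaidman \cite{AV93}. Single-copy tomography of gapped ground states is developed in \cite{FGH10,CK25}. Our Hamiltonian has no gap that we can control, and the message is not an eigenvector. Lemma \ref{le:read} keeps only the energy, in the same spirit as the state repair procedure of \cite{CMSZ21}.

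Exponential savings of qubits over bits are known in one-way communication \cite{GKKRW07}, where the obstacle is a lack of information, and for advice relative to oracles \cite{BHV26}. Here $\bX$ alone determines $\bv$ accurately, and the message serves only to speed up the computation. Decoding can also become easier when the noise is given in superposition \cite{CLZ22,CT24}. In our setting the tensor and its noise are classical.

\section{Lower bounds}

We use the low-degree estimation framework of Schramm and Wein \cite{SW22}, extended to allow a message. Let $\rho(\by)$ be a density matrix that depends measurably on $\by$. No efficiency is required of the encoder.

A \emph{degree-$D$ estimator} of $\bv^{\otimes j}$ is a family $f=(f_t)_{t\in[n]^j}$ of Hermitian matrices, acting on the message, whose entries are polynomials of degree at most $D$ in $\bX$. Its risk is
\[
\Risk_j(f)=\sum_{t\in[n]^j}\E\,\tr\Big[\rho(\by)\big(f_t(\bX)-(\bv^{\otimes j})_t\,\id\big)^2\Big]\,.
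\]
The $t$-th term is the mean square error of measuring $f_t$. We do not require that the $f_t$ can be measured together, which only strengthens the lower bound. The zero estimator has risk $\E\|\bv\|^{2j}=1+O(1/n)$. We include $j=2$ so that the result does not rest on a sign ambiguity.

A classical message $m$ corresponds to diagonal $\rho(\by)$, with entries $\prob(m|\by)$. The estimator may then use a different polynomial for each value of $m$. We say that $m$ has \emph{size} at most $L$ if there are numbers $w_m$ such that
\begin{align}\label{eq:size}
\prob(m|\by)\le w_m\ \text{ for all }m,\by\,,\qquad\sum_mw_m\le2^L\,.
\end{align}
This holds for $L$ bits, with $w_m=1$. It also holds for the outcome of any measurement $\{E_m\}$ on $L$ qubits, with $w_m=\tr E_m$.

\begin{theorem}\label{th:lower}
Let $\beta\ge1$, $0\le\gamma\le1$ and $D\ge1$. Define $q=\kappa\gamma^2+\sqrt{D/n}$, where
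\[
\kappa=\begin{cases}
L/n&\text{for a classical message of size }L,\\
\sqrt{L/n}&\text{for a message of $L$ qubits},\\
1&\text{for any message, including $\by$ itself}.
\end{cases}
\]
If $q\le c\,q_*$, then for $j\in\{1,2\}$ every degree-$D$ estimator satisfies
\[
\Risk_j(f)\ \ge\ \E\|\bv\|^{2j}-(Cq)^j\,.
\]
\end{theorem}

Taking $D$ to be a small multiple of $nq_*^2$ gives the last column of the table in the Introduction. Up to logarithms, this is the level at which the spectral hierarchies of \cite{WEM19,Has20} succeed with no side information. The proof uses the noise in $\by$, and we leave open the case of an encoder that sees $\bv$ exactly.

There is a second reason to regard $nq_*^2$ qubits as optimal, and it applies to all algorithms.

\begin{proposition}
Suppose that a polynomial-time quantum algorithm with an $L$-qubit message achieves $|\<\hbv,\bv\>|\ge1/2$ with probability $0.9$. Then, without any message, a quantum algorithm achieves loss $C/\beta^2$ with probability $3/4$ in time $2^L\,{\rm poly}(n)$.
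\end{proposition}
\begin{proof}
With probability at least $0.8$ over $(\bv,\by,\bX)$, the conditional success probability is at least $1/2$. Since $\rho\preceq\id$, it is then at least $2^{-L-1}$ when $\rho$ is replaced by $2^{-L}\id$. Repeat $2^{L+4}$ times and apply Lemma \ref{le:round}.
\end{proof}

When $nq_*^2\gg\log n$, no known algorithm, classical or quantum, runs in time $2^{o(nq_*^2)}$.

\subsection{Related work}

Low-degree estimation bounds for tensor PCA appear in \cite{KMW24,FS26}. For spiked matrices with i.i.d.\ priors, \cite{Li26,FJSW26} show that polynomials of growing degree cannot beat AMP, with sharp constants. Theorem \ref{th:lower} gives up sharp constants. In exchange it allows an arbitrary message, given which the law of $\bv$ has no product structure or symmetry. A low-degree framework for testing quantum states is developed in \cite{CGHQ25}.

Our proof combines the cumulant expansion of \cite{SW22} with the duality viewpoint of \cite{SW25}. We bound the expansion by a recursion on operator norms, so no diagrams have to be counted. The message enters through one inequality only. For bits it is the usual level-$s$ consequence of hypercontractivity, as used in \cite{GKKRW07}. For qubits it is weaker, by exactly the square root that the algorithm exploits.

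\section{Shot noise}

Consider $n$ optical modes, with mode $i$ in the coherent state of amplitude $\gamma\sqrt n\,v_i/2$. In terms of photons, the joint state is
\[
|\gamma,\bv\>=\sum_{m\ge0}\Big(e^{-\mu}\frac{\mu^m}{m!}\Big)^{1/2}\,\big|\bv/\|\bv\|\big\>^{\otimes m}\,,\qquad\mu=\frac{n\gamma^2\|\bv\|^2}4\,.
\]
Homodyne detection measures the commuting operators $(a_i+a_i^\dagger)/\sqrt n$, where $a_i$ is the annihilation operator of mode $i$. The outcome has exactly the law of $\by=\gamma\bv+\bz$. By Proposition \ref{pr:bits} and Theorem \ref{th:lower}, the threshold for using this outcome is $\gamma\asymp\sqrt{q_*}\asymp\gamma_*$.

Suppose instead that the state is loaded into a quantum computer in the occupation basis. For $\gamma\le1$ it may be truncated at $n$ photons, with exponentially small error.

\begin{corollary}\label{co:light}
Assume $C\,q_*(\log\beta)^{1/(k-2)}\le\gamma\le1$. Given $\bX$ and one copy of $|\gamma,\bv\>$, a polynomial-time quantum algorithm achieves loss $C/\beta^2$ with high probability.
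\end{corollary}
\begin{proof}
Measure only the total number of photons. It is Poisson with mean $\mu\ge4\ell$, so with high probability we obtain at least $2\ell$ copies of $|\bv/\|\bv\|\>$. Unpack them as in Corollary \ref{co:qubits} and apply Theorem \ref{th:quantum}.
\end{proof}

For $k=3$ and part of the range, we can show without the low-degree heuristic that homodyne detection destroys this advantage.

\begin{theorem}\label{th:reduction}
Let $k=3$, $1\le\beta\le n^{1/4}$ and $n\beta^2\gamma^4\to0$. Suppose that a classical or quantum algorithm, given $(\bX,\by)$, achieves $|\<\hbv,\bv\>|\ge\delta$ with probability $\pi$. Then an algorithm of the same kind achieves correlation $\delta-o(1)$, with probability $\pi-o(1)$, in the model of dimension $n-1$ and signal-to-noise ratio $2\beta$ with no side information. The running time increases by at most ${\rm poly}(n)$.
\end{theorem}

Take $\beta=n^b$ with $1/6<b<1/4$, and $\gamma=C\beta^{-2}\log\beta$. Both results apply. If order-$3$ tensor PCA is hard below the exponent $1/4$, then estimation from $(\bX,\by)$ takes superpolynomial time. Estimation from $\bX$ and the state that would have produced $\by$ takes polynomial time.

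\appendix

\section{Quantum algorithm: Proof of Theorem \ref{th:quantum}}

\subsection{The Hamiltonian: Proof of Lemma \ref{le:H}}

We use the following bound \cite[Theorem 1.2]{Tro12}. If $W=\sum_eg_eB_e$, with $g_e$ i.i.d.\ standard normal and $B_e$ Hermitian of size $\Delta$, then
\begin{align}\label{eq:tropp}
\prob(\|W\|\ge x)\le2\Delta\exp\big\{-x^2/(2\|\E W^2\|)\big\}\,.
\end{align}
Let $d=\ell\log(en/\ell)$, so that $\max(\ell,\log n)\le d\le n$. Let $\Pi_\ell$ be the projector onto $\Sym^\ell$, and $\Delta_\ell\le e^{2d}$ its rank. Write $W_i^\pm$ for the restriction of $A[\bG_i^\pm]$ to $\Sym^\ell$. These are i.i.d.\ copies of a Gaussian series $W$, and
\begin{align}\label{eq:expand}
H-P\otimes P=\frac1\lambda\,P\otimes\sum_iw_iW_i^-+\frac1\lambda\sum_iw_iW_i^+\otimes P+\frac1{\lambda^2}\sum_iW_i^+\otimes W_i^-\,.
\end{align}

\paragraph{Variance.} We have $W=(B+B^\sT)/2$, where $B=\Pi_\ell(\bG_1\otimes\id)\Pi_\ell$ and $\bG_1$ is a standard Gaussian matrix acting on the first $p$ particles. The partial trace of $\Pi_\ell$ over these particles is $(\Delta_\ell/\Delta_{\ell-p})\Pi_{\ell-p}$, by Schur's lemma. Hence
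\[
\E BB^\sT=\E B^\sT B=\Pi_\ell\big(\id\otimes\tr_{1,\dots,p}\Pi_\ell\big)\Pi_\ell=\frac{\Delta_\ell}{\Delta_{\ell-p}}\,\Pi_\ell\,.
\]
The ratio equals $\prod_{j<p}(n+\ell-1-j)/(\ell-j)$, which is at most $\nu^2\equiv(2pn/\ell)^p$. Since $W^2\preceq(BB^\sT+B^\sT B)/2$, we obtain $\|\E W^2\|\le\nu^2$.

\paragraph{Sum of squares.} Write $W=\sum_eg_eB_e$. By Wick's formula, $\E W^{2m}$ is a sum of $(2m-1)!!$ terms, one for each pairing. Give each pair its own auxiliary space. The term is then a product of $m$ operators $\sum_eB_e\otimes|e\>$ and $m$ operators $\sum_eB_e\otimes\<e|$, tensored with identities. Each has norm $\|\sum_eB_e^2\|^{1/2}\le\nu$. Hence $\|\E W^{2m}\|\le(2m-1)!!\,\nu^{2m}$, and $\|\E\exp(W^2/4\nu^2)\|\le\sqrt2$.

Applying the Golden--Thompson inequality repeatedly, as in \cite{AW02}, gives
\[
\E\tr\exp\Big\{\frac1{4\nu^2}\sum_{i=1}^r(W_i^+)^2\Big\}\le e^{2d}\,2^{r/2}\,.
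\]
Thus $\|\sum_i(W_i^+)^2\|\le4\nu^2(r+3d)$ with probability at least $1-e^{-d}$.

\paragraph{Operator norm.} The sums $\sum_iw_iW_i^\pm$ have the law of $W$, and $\|P\|\le1$. Given the $W_i^+$, the last sum in (\ref{eq:expand}) is a Gaussian series with variance at most $\nu^2\|\sum_i(W_i^+)^2\|$. By (\ref{eq:tropp}), with probability at least $1-Ce^{-d}\ge1-C/n$,
\[
\|H-P\otimes P\|\le C(\sqrt\zeta+\zeta)\,,\qquad\zeta\equiv\frac{\nu^2\sqrt{(r+d)d}}{\lambda^2}\,.
\]
If $k$ is even, then $r+d\le2d$. If $k$ is odd, then $r+d\le2n$. In both cases (\ref{eq:ell}) gives
\[
\zeta\le\frac C{\beta^2}\Big(\frac n\ell\Big)^{(k-2)/2}\log\frac{en}\ell\le\frac C{\sqrt K}\,,
\]
with $C$ independent of $K$. Here we used $\log(en/\ell)\le5\log\beta$. This proves the first claim.

\paragraph{Initial energy.} The three terms of (\ref{eq:expand}), applied to the fixed vector $\psi$, are uncorrelated. Since $\zeta\le1$,
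\[
\E\|(H-P\otimes P)\psi\|^2\le\frac{2\nu^2}{\lambda^2}+\frac{r\nu^4}{\lambda^4}\le\frac3d\le\frac3\ell\,.
\]
The operator $P$ is diagonal in a product basis built from an orthonormal basis containing $\bv$. In the state $|\bu\>^{\otimes\ell}$, it is distributed as the average over $p$-tuples of products of i.i.d.\ Bernoulli variables with mean $\<\bu,\bv\>^2$. Its mean is $\<\bu,\bv\>^{2p}$. Its variance is at most $p^2/\ell$, because disjoint tuples are independent. Therefore $\|(P\otimes P-E_0)\psi\|^2\le2p^2/\ell$, and the second claim follows.\qed

\subsection{Measuring at constant energy: Proof of Lemma \ref{le:read}}

Let $\psi_t$ be the normalized state of the system before round $t$, given the earlier choices and outcomes. Define
\[
\omega_t=\int_0^1e^{-{\rm i}THx}\,\psi_t\psi_t^*\,e^{{\rm i}THx}\,{\rm d}x\,,\qquad\omega=\frac1N\sum_{t=1}^N\omega_t\,.
\]

Suppose $a_t=a$, and let $U$ be the unitary of step 2. Applying Duhamel's formula twice gives
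\[
U=e^{-{\rm i}TH}\big(\id-{\rm i}\alpha\,\overline O_a\otimes\sigma_y+R\big)\,,\qquad
\overline O_a=\int_0^1e^{{\rm i}THx}O_a\,e^{-{\rm i}THx}\,{\rm d}x\,,
\]
where $\|R\|\le\alpha^2/2$ for every $T$. The factor $e^{-{\rm i}TH}$ does not affect the law of $\xi_t$. Without it, the joint state is within distance $\alpha^2/2$ of $\psi_t\otimes|0\>+\alpha\,\overline O_a\psi_t\otimes|1\>$. Therefore
\[
\big|\,\E[\xi_t\,|\,\text{past},\,a_t=a]-2\alpha\tr(\omega_tO_a)\,\big|\le2\alpha^2\,.
\]
Given the past, the variable $\frac M{2\alpha}\xi_t\mathbf 1\{a_t=a\}$ thus has mean within $\alpha$ of $\tr(\omega_tO_a)$, and second moment $M/(4\alpha^2)$. Martingale differences are orthogonal, so
\[
\E\sum_a\big(\hat o_a-\tr(\omega O_a)\big)^2\le2M\Big(\alpha^2+\frac M{4\alpha^2N}\Big)\le\eps^2\,.
\]

For the energy, note that $U$ commutes with $H-E_0+(\alpha/T)\,O_a\otimes\sigma_y$. Hence $\|(H-E_0)U\phi\|\le\|(H-E_0)\phi\|+2/T$ for every unit vector $\phi$. The measurement in step 3 commutes with $H$, so it preserves the expectation of $(H-E_0)^2$ on average over its outcome. By Minkowski's inequality and induction,
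\[
\big(\E\|(H-E_0)\psi_t\|^2\big)^{1/2}\le\|(H-E_0)\psi\|+2N/T\,.
\]
Finally, $(\tr(\omega H)-E_0)^2\le\tr[\omega(H-E_0)^2]=N^{-1}\sum_t\|(H-E_0)\psi_t\|^2$, and $2N/T=\eps$.\qed

\subsection{Proof of Theorem \ref{th:quantum}}

For $i,j\in[n]$, let $O_{ij}$ be the average of $(|i\>\<j|+|j\>\<i|)/2$ over the first $\ell$ particles. These $M=n^2$ operators preserve $\Sym^\ell\otimes\Sym^\ell$. Apply Lemma \ref{le:read} on that space, with $\eps=n^{-2}$.

The matrix $\bR=(\tr(\omega O_{ij}))_{i,j}$ is real and positive semidefinite, with trace one. Let $\widehat\bR$ be the symmetrized matrix of estimates. By the two lemmas and Markov's inequality, with probability at least $1-C/\ell$,
\[
\|\widehat\bR-\bR\|\le1/n\,,\qquad\tr(\omega H)\ge E_0-\eta\,,\qquad\|H-P\otimes P\|\le\eta\,.
\]
Each term of $P$ is dominated by $\bv\bv^\sT$ acting on the first particle of its tuple. Hence $\sum_{i,j}v_iv_jO_{ij}\succeq P\otimes\id\succeq P\otimes P$, and
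\[
\<\bv,\bR\bv\>\ge\tr(\omega H)-\eta\ge2\eta\,.
\]
The matrix $\widehat\bR$ has at most $2/\eta$ eigenvalues above $\eta$. By the last display, the projection of $\bv$ on the corresponding eigenvectors has squared norm at least $\eta/2$. One of them therefore has correlation at least $\eta/2$ with $\bv$ in absolute value, and Lemma \ref{le:round} applies.

It remains to bound the running time. The numbers $N$ and $T$ are polynomial in $n$. The generator in step 2 is a sum of polynomially many terms, each acting on $O(\log n)$ qubits. Each term has polynomially bounded norm, except with exponentially small probability. The Trotter formula \cite{Llo96} implements $U$ with error $1/(nN)$ using $n^C$ gates. This changes the law of the output by $O(1/n)$ in total variation.

Finally, an error of a factor two in $\beta$ changes $K$ and the scale of $H$ by bounded factors. The latter is the same as changing $T$ by a bounded factor. Neither affects the argument.\qed

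\section{Low-degree estimators: Proof of Theorem \ref{th:lower}}

Since $q\le c\,q_*\le c$, we may assume $kD\le n$. We may also assume that the message is finite dimensional. Indeed, for a classical message with infinitely many values, such as $\by$, truncate and round the coefficients of the polynomials $f_t$. This approximates $f$ in $L^2$, and merging values of the message preserves (\ref{eq:size}).

We rescale by $\sqrt n$. The signal is $\bx=\sqrt n\,\bv\sim\normal(0,\id_n)$. The tensor is $\theta(\bx)+\bG$, where $\theta(\bx)=b\,\bx^{\otimes k}$ and $b=\beta n^{(1-k)/2}$. The message is $\rho(\gamma\bx+\bg)$, where $\bg\sim\normal(0,\id_n)$.

\subsection{Hermite weights of a message}

Let $\He_s(\bg)=(-1)^se^{\|\bg\|^2/2}\nabla^se^{-\|\bg\|^2/2}$ be the Hermite tensor of order $s$. It satisfies
\[
\E\|\He_s(\bg)\|_F^2=n(n+1)\cdots(n+s-1)\le(n+s)^s\,.
\]
Fix $\ba\in\reals^n$. Write $\phi(\bg)=\rho(\ba+\bg)$ and $\sigma=\sigma(\ba)=\E\phi(\bg)$, so that $\nabla^s\sigma=\E[\He_s(\bg)\otimes\phi(\bg)]$. Define the tensor with matrix entries
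\[
S_s=\sigma^{-1/4}(\nabla^s\sigma)\,\sigma^{-1/4}\,,\qquad\|S_s\|_F^2=\sum_{t\in[n]^s}\tr(S_{s,t}^2)\,.
\]
Inverses are taken on the range of $\sigma$, which almost surely contains the range of $\phi(\bg)$. Note that $\|S_0\|_F=1$.

\begin{lemma}\label{le:level}
For all $\ba$ and $s\ge1$ we have $\|S_s\|_F^2\le(n+s)^s$. Moreover,
\[
\|S_s\|_F^2\le\begin{cases}
\big(4(L+2s)\big)^s&\text{for a classical message of size }L,\\
\big(4(L+2s)(n+s)\big)^{s/2}&\text{for a message of $L$ qubits}.
\end{cases}
\]
\end{lemma}
\begin{proof}
Put $r=2+L/s$. For a symmetric tensor $\bT$ with $\|\bT\|_F=1$, let $h_\bT(\bg)=\<\bT,\He_s(\bg)\>$. Gaussian hypercontractivity gives $\|h_\bT\|_{L^r}\le r^{s/2}\sqrt{s!}\le(L+2s)^{s/2}$. Also $2^{L/r}\le2^s$.

For a classical message, let $p_m=\E\phi_m(\bg)$. Then $\|S_s\|_F^2=\sum_mp_m\|\E[\He_s|m]\|_F^2$. Given $m$, the density of $\bg$ with respect to the Gaussian measure is at most $w_m/p_m$. So
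\[
\|\E[\He_s|m]\|_F=\sup_\bT\E[h_\bT|m]\le(w_m/p_m)^{1/r}(L+2s)^{s/2}\,.
\]
By Jensen's inequality, $\sum_mp_m(w_m/p_m)^{2/r}\le2^{2L/r}\le4^s$. This proves the classical bound.

For a general message, let $\Lambda(\bg)=\sigma^{-1/2}\phi(\bg)\sigma^{-1/2}$, the `pretty good measurement' of $\bg$. The kernel $\tr[\phi(\bg)\Lambda(\bg')]$ is nonnegative and symmetric, and has Gaussian mean one in each variable. It is therefore the density, with respect to the product measure, of a coupling $\mu$ of two standard Gaussian vectors. Expanding the definition of $S_s$,
\[
\|S_s\|_F^2=\E_\mu\<\He_s(\bg),\He_s(\bg')\>\,.
\]
Cauchy--Schwarz gives the bound $(n+s)^s$.

For $L$ qubits, put $\bT(\bg')=\He_s(\bg')/\|\He_s(\bg')\|_F$. Since $\phi(\bg)\preceq\id$, the density of $\mu$ is at most $\tr\Lambda(\bg')$. This does not depend on $\bg$, and has mean at most $2^L$. Integrating first over $\bg$,
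\[
\big(\E_\mu|h_{\bT(\bg')}(\bg)|^r\big)^{1/r}\le2^{L/r}(L+2s)^{s/2}\le\big(4(L+2s)\big)^{s/2}\,.
\]
Now apply Cauchy--Schwarz to $\|S_s\|_F^2=\E_\mu[h_{\bT(\bg')}(\bg)\,\|\He_s(\bg')\|_F]$, using $r\ge2$.
\end{proof}

In each of the three cases of the theorem, the lemma provides a number $J$ such that
\begin{align}\label{eq:J}
\|S_s\|_F^2\le J^s\quad\text{for all $\ba$ and all }s\le kD\,,\qquad\gamma^2J/n\le Cq\,.
\end{align}

\subsection{Integration by parts}

We introduce formal commuting variables $\Xi=(\Xi_\alpha)_{\alpha\in[n]^k}$ and $\xi=(\xi_t)_{t\in[n]}$. They stand for derivatives with respect to $\theta$ and $\ba$. Define power series $M_j(\Xi,\xi)$, with values in the symmetric tensors of order $j$, by $M_{-1}=0$, $M_0=1$ and
\begin{align}\label{eq:rec}
M_j=\Sym\Big[(j-1)\,\id_n\otimes M_{j-2}+\gamma\,\xi\otimes M_{j-1}+b\sum_{u=1}^k\Xi\cdot_uM_{j+k-2}\Big]\,.
\end{align}
Here $\Sym$ averages over permutations of the $j$ indices. The product $\Xi\cdot_uM$ contracts all indices of $\Xi$, except the $u$-th, with the first $k-1$ indices of $M$.

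Let $M_j^{i,s}$ be the part of degree $i$ in $\Xi$ and degree $s$ in $\xi$. Equation (\ref{eq:rec}) determines it by lexicographic induction on $(i,j)$, and shows that it vanishes unless $s\le j+(k-2)i$.

\begin{lemma}\label{le:ibp}
Let $F(\theta,\ba)$ be a polynomial in $\theta$ whose coefficients are smooth functions of $\ba$, bounded together with each of their derivatives. Then
\[
\E\big[\bx^{\otimes j}F(\theta(\bx),\gamma\bx)\big]=\E\big[\big(M_j(\partial_\theta,\partial_\ba)F\big)(\theta(\bx),\gamma\bx)\big]\,.
\]
\end{lemma}
\begin{proof}
Use lexicographic induction on $(\deg_\theta F,\,j)$. The case $j=0$ is trivial. For $j\ge1$, integrate the first factor $\bx$ by parts. The derivative falls on one of the other $j-1$ factors, on the argument $\gamma\bx$, or on one of the $k$ factors of $\theta(\bx)$. In the first two cases $j$ decreases. In the third, $j$ becomes $j+k-2$ and $\deg_\theta F$ decreases. The induction hypothesis then gives the three terms of (\ref{eq:rec}), up to the order of the indices. We may symmetrize because the left side is symmetric.
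\end{proof}

Give polynomials in $\Xi$ the inner product in which monomials are orthogonal and $\|\Xi^m\|^2=m!$, for multi-indices $m$. Multiplication by a variable is then adjoint to differentiation in that variable. For tensors with polynomial entries, we sum the squared norms of the entries.

Let $K_j^{i,s}$ be the linear map on symmetric tensors of order $s$ defined by $K_j^{i,s}[\xi^{\otimes s}]=M_j^{i,s}(\Xi,\xi)$. Let $\|K_j^{i,s}\|$ be its operator norm, and set
\[
N_j^i=n^{-j/2}\sum_sJ^{s/2}\,\|K_j^{i,s}\|\,.
\]

\begin{lemma}\label{le:norm}
There is a constant $C_1$ such that, with $\delta=C_1\sqrt q$ and $q\le c\,q_*$, we have $N_j^i\le2^{-i}\delta^j$ whenever $j+(k-2)i\le kD$.
\end{lemma}
\begin{proof}
We bound the three operations in (\ref{eq:rec}).

For the first, identify a symmetric tensor $\bT$ of order $j-2$ with the polynomial $h(\bz)=\<\bT,\bz^{\otimes(j-2)}\>$. In the same type of inner product, $\|h\|^2=(j-2)!\,\|\bT\|_F^2$. The tensor $\Sym[\id_n\otimes\bT]$ corresponds to $Qh$, where $Q=\sum_tz_t^2$. Multiplication by $Q$ is adjoint to the Laplacian $\triangle$, and
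\[
\|Qh\|^2=\<h,\triangle(Qh)\>=\big(2n+4(j-2)\big)\|h\|^2+\|\triangle h\|^2\,.
\]
Let $c_j$ be the squared norm of this multiplication from degree $j-2$ to degree $j$, with $c_0=c_1=0$. The display gives $c_j\le2n+4j+c_{j-2}$, so $c_j\le j(n+2j)$. Since $j\le n$,
\[
(j-1)\,\|\Sym[\id_n\otimes\bT]\|_F\le\sqrt{(j-1)(n+2j)}\;\|\bT\|_F\le\sqrt{3jn}\;\|\bT\|_F\,.
\]

The second operation replaces $K_{j-1}^{i,s-1}$ by a restriction of $\id_n\otimes K_{j-1}^{i,s-1}$, followed by the orthogonal projection $\Sym$. This does not increase the operator norm.

For the third, let $(h_\alpha)_{\alpha\in[n]^{k-1}}$ be homogeneous polynomials of degree $i-1$ in $\Xi$. Write $\Xi_{t\alpha}$ for the variable with index $t$ in position $u$. The commutation relations give
\begin{align*}
\sum_{t=1}^n\Big\|\sum_\alpha\Xi_{t\alpha}h_\alpha\Big\|^2
&=n\sum_\alpha\|h_\alpha\|^2+\sum_{t,\alpha,\alpha'}\<\partial_{t\alpha}h_{\alpha'},\partial_{t\alpha'}h_\alpha\>\\
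&\le n\sum_\alpha\|h_\alpha\|^2+\sum_{t,\alpha,\alpha'}\|\partial_{t\alpha'}h_\alpha\|^2=(n+i-1)\sum_\alpha\|h_\alpha\|^2\,.
\end{align*}
Since $i\le n$, the operation $\Xi\,\cdot_u$ has norm at most $\sqrt{2n}$.

Combining the three bounds, and recalling that $b=\beta n^{(1-k)/2}$, we get
\[
N_j^i\le\sqrt{\frac{3kD}n}\;N_{j-2}^i+\gamma\sqrt{\frac Jn}\;N_{j-1}^i+\sqrt2\,k\beta\,N_{j+k-2}^{i-1}\,,
\]
where terms with a negative index are zero. By (\ref{eq:J}) and the definition of $q$, we can choose $C_1$ so that $\sqrt{3kD/n}\le\delta^2/3$ and $\gamma\sqrt{J/n}\le\delta/3$. We then choose $c$ so that $2\sqrt2\,k\beta\delta^{k-2}\le1/3$. The quantity $j+(k-2)i$ does not increase along the recursion, and $N_0^i=\mathbf 1\{i=0\}$. The claim follows by lexicographic induction on $(i,j)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Define
\[
\|f\|^2=\sum_t\E\tr(\rho f_t^2)\,,\qquad\Gamma=\sum_t\E\big[(\bv^{\otimes j})_t\tr(\rho f_t)\big]\,,
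\]
so that $\Risk_j(f)=\E\|\bv\|^{2j}-2\Gamma+\|f\|^2$. Put $F_t(\theta,\ba)=\tr[\sigma(\ba)\,\E_\bG f_t(\theta+\bG)]$. Since $\bg$ and $\bG$ are independent, Lemma \ref{le:ibp} gives
\begin{align}\label{eq:Gamma}
\Gamma=n^{-j/2}\sum_{i\le D}\sum_s\E_\bx\sum_t\big[(M_j^{i,s})_t(\partial_\theta,\partial_\ba)F_t\big](\theta(\bx),\gamma\bx)\,.
\end{align}
As $j\le2$, all nonzero terms have $s\le j+(k-2)i\le kD$.

Fix $\bx$, $i$ and $s$. For a multi-index $m$ we have $\partial_\theta^m\E f_t(\theta+\bG)=\E[{\rm He}_m(\bG)f_t(\theta+\bG)]$, where ${\rm He}_m$ is the multivariate Hermite polynomial. The substitution $\Xi^m\mapsto{\rm He}_m(\bG)$ is an isometry into $L^2(\bG)$. Apply $K_j^{i,s}$ to $S_s$, one matrix entry at a time, and make this substitution. We obtain Hermitian matrices $U_t(\bG)$ with
\[
\sum_t\E_\bG\tr(U_t^2)\le\|K_j^{i,s}\|^2J^s\,.
\]
The sum over $t$ in (\ref{eq:Gamma}) equals $\sum_t\E_\bG\tr[\sigma^{1/4}f_t\,\sigma^{1/4}U_t]$. Further, $\tr(\sigma^{1/2}f_t\,\sigma^{1/2}f_t)\le\tr(\sigma f_t^2)$. By Cauchy--Schwarz, this sum is at most
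\[
\Big(\sum_t\E_\bG\tr(\sigma f_t^2)\Big)^{1/2}\,\|K_j^{i,s}\|\,J^{s/2}\,.
\]
Average over $\bx$, and sum over $i$ and $s$. Lemma \ref{le:norm} gives $\Gamma\le\|f\|\sum_{i\le D}N_j^i\le2\delta^j\|f\|$. Hence $\Risk_j(f)\ge\E\|\bv\|^{2j}-4\delta^{2j}$.\qed

\section{Homodyne detection: Proof of Theorem \ref{th:reduction}}

We are given $\bX^0=2\beta(\bv^0)^{\otimes3}+\bG^0/\sqrt{n-1}$ in dimension $n-1$. We will generate $(\bX,\by)$, with a hidden vector $\bv$, so that $(\bX,\by,\bv)$ is within $o(1)$ of the correct law in total variation. In a basis that we know, $\bv$ will satisfy $\|\bv-(0,\bv^0)\|\to0$ in probability. This implies the theorem.

\paragraph{The target law.} Sample $\by$ from its marginal law, and work in an orthonormal basis whose first vector is $\by/\|\by\|$. The law of $\bG$ does not depend on the basis. Let $\varsigma^2=1/(1+\gamma^2)$. Given $\by$, we have $\bv=(v_1,\varsigma\bw)$, where
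\[
v_1\sim\normal(\gamma\varsigma^2\|\by\|,\,\varsigma^2/n)\,,\qquad\bw\sim\normal(0,\id_{n-1}/n)
\]
are independent. Sample $v_1$ as well. Since $v_1^2=O_P(\gamma^2+1/n)$, we may condition on $(\by,v_1)$ and assume $n\beta^2v_1^4\to0$.

Split $\bX$ into blocks according to how many indices equal $1$.
\begin{itemize}
\item The entry $\bX_{111}$ can be sampled exactly.
\item The three vectors with two indices equal to $1$ have mean $\beta v_1^2\varsigma\bw$. We replace them by pure noise. The Kullback--Leibler cost is $O(n\beta^2v_1^4)=o(1)$.
\item The three matrices with one index equal to $1$ have mean $\beta v_1\varsigma^2\bw\bw^\sT$. The sum of these matrices and their transposes, divided by $\sqrt6$, is
\[
\bM=\tau\,\bw\bw^\sT+\mathbf W\,,\qquad\tau=\sqrt6\,\beta\varsigma^2v_1\,,
\]
where $\mathbf W$ is symmetric with density proportional to $\exp(-n\|\mathbf W\|_F^2/4)$. The orthogonal components of the three matrices are independent noise, which we can sample.
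\item The remaining block is $\beta\varsigma^3\bw^{\otimes3}$ plus i.i.d.\ $\normal(0,1/n)$ noise.
\end{itemize}
It remains to generate $\bM$ and the last block. Note that $\tau^4=o(\beta^2/n)$, so $n\tau^8\to0$.

\paragraph{The matrix.} Put $\bS=(1+\tau^2)\id-\tau\bM$. The true joint density of $(\bw,\bM)$ is proportional to
\[
\exp\Big\{-\frac n4\|\bM\|_F^2-\frac n2\<\bw,\bS\bw\>-\frac{n\tau^2}4\big(\|\bw\|^2-1\big)^2\Big\}\,.
\]
In the simulation we draw $\bM$ with the law of $\mathbf W$, and define
\[
\bw=\sqrt{(n-1)/n}\;\bS^{-1/2}\bv^0\,.
\]
Under both laws, $\|\bM\|\le3$ with high probability. Outside this event the simulation may act arbitrarily. On it, the ratio of the true density to the simulated one is a constant times
\begin{align}\label{eq:ratio}
(\det\bS)^{-1/2}\exp\big\{-n\tau^2(\|\bw\|^2-1)^2/4\big\}\,.
\end{align}

On the convex set $\{\|\bM\|\le3\}$, the function $\log\det\bS$ is $O(|\tau|\sqrt n)$-Lipschitz in Frobenius norm. By Gaussian concentration, under the simulated law it equals a constant up to $O_P(|\tau|)$. Adding $\tau\bw\bw^\sT$ to $\mathbf W$ changes it by $O_P(\tau^2)$. It is therefore within $o_P(1)$ of the same constant under the true law.

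Under the true law, $\|\bw\|^2-1=O_P(n^{-1/2})$. Under the simulated law, $\|\bw\|^2=n^{-1}\tr\bS^{-1}+O_P(n^{-1/2})$. We have $\bS^{-1}=\id+\tau\bM+\tau^2(\bM^2-\id)+O(|\tau|^3)$ in operator norm, while $\tr\bM$ and $\tr(\bM^2-\id)$ are $O_P(1)$. Hence $\|\bw\|^2-1=O_P(|\tau|^3+n^{-1/2})$. In both cases the exponent in (\ref{eq:ratio}) is $O_P(n\tau^8+\tau^2)=o_P(1)$.

Thus the density ratio is constant up to a factor $1+o(1)$, on an event of probability $1-o(1)$ under both laws. The constant must tend to one, so the total variation distance tends to zero.

\paragraph{The last block.} Apply the linear map $\frac12\varsigma^3((n-1)/n)^{3/2}(\bS^{-1/2})^{\otimes3}$ to $\bX^0$. The result is $\beta\varsigma^3\bw^{\otimes3}$ plus Gaussian noise whose covariance is known and is at most $(\frac14+o(1))\,\id/n$. Add independent Gaussian noise to raise the covariance to $\id/n$. Given $(\bw,\bM)$, the block now has exactly the required law.

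Finally, $v_1\to0$, $\varsigma\to1$ and $\|\bS-\id\|\to0$, so $\|\bv-(0,\bv^0)\|\to0$ in probability.\qed

\end{document}
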